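# A SHORT PROOF OF FDR CONTROL FOR LIKELIHOOD-RATIO SELECTION IN REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent method selects initial states from which a target policy is likely to earn a high return, and calibrates the selection on reweighted pieces of offline trajectories. Its main theorem bounds the asymptotic false discovery rate (FDR) by the nominal level plus a Wasserstein term, and gives the exact limit under a correct return model. The existing proof uses eight lemmas, empirical process theory and a compactness argument for sets of feasible thresholds. We give a self-contained proof from two elementary lemmas. For a fixed number of test states, the conditional FDR is a polynomial in two probabilities, so no ratio has to be approximated. The proof also removes the assumed lower bound on the selection probability, and determines exactly when the stated formula for the limit holds.

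## 1 INTRODUCTION

A policy with a good average return can still do badly from some initial states. One remedy is to deploy it only from selected states, while limiting the expected fraction of selections that turn out badly. Anonymous (2026), which we call the source paper, proposes such a procedure for offline reinforcement learning (RL). Its Theorem 1 states that

$$\limsup_{n\to\infty}\mathrm{FDR}\le\alpha+\Lambda,\qquad \Lambda:=\sqrt{2L\gamma^k\,\bar W_1(F_{\theta^*},F^\pi)}. \tag{1}$$

Here $\alpha$ is the nominal level, $\gamma$ is the discount factor, $k$ is the rollout horizon and $L$ bounds the return density. The distance $\bar W_1$ measures the error of the limiting return model. The theorem also identifies the limit of the FDR when that model is correct.

The original proof compares the estimated FDR with its population version through two intermediate ratios. The comparison is uniform in the threshold and uses empirical process bounds over the model parameter. It also needs a lower bound on the denominators and a separate bracketing argument for experience replay. The proof then passes to subsequential limits of feasible thresholds. This raises a question:

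*How much of this machinery does the guarantee need?*

We replace it by three observations.

(i) **No ratio needs to be estimated.** Suppose a rule selects a state with probability $b$ and makes a false selection with probability $a$. On $m$ independent test states its FDR is $a\sum_{i<m}(1-b)^i$. It therefore suffices to prove the linear inequality $a\le(\alpha+\Lambda)b+o_p(1)$ at the chosen threshold. This removes the intermediate ratios, the lower bound and the subsequences.

(ii) **One variance bound handles the sampling.** Two replayed segments are independent unless they come from the same trajectory, which is rare. This covers temporal dependence and subsampling together. Given the training data, the candidate selection regions are nested, so a finite grid gives all the uniformity that is needed.

(iii) **The model error is the area of a triangle.** A gap of height $d$ between the true and surrogate distribution functions forces an area of at least $d^2/(2L)$ between their graphs. The total area is at most $\gamma^k\bar W_1$.

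With these in hand, (1) follows from the single chain of inequalities (7) below.

### 1.1 Related Works

**Selection with FDR control.** The only earlier proof of the theorem that we know is in Appendices B.1–B.2 of the source paper. It builds on Qin et al. (2025), who treat the supervised case with observed outcomes. Bai & Jin (2026) and Yu et al. (2026) prove asymptotic guarantees with estimated weights for other selection procedures.

Our individual tools are known. The FDR of a fixed rule is the identity of Storey (2003), a form of which the source paper also uses. Deriving asymptotic FDR control from uniform convergence goes back at least to Storey et al. (2004). Wang et al. (2026), among others, write a selective error constraint in linear form. Conditioning on the training fold is standard in split conformal inference (see Lei & Candès, 2021), and the grid comes from the textbook proof of the Glivenko–Cantelli theorem. Our contribution is to show that these tools suffice, and under weaker hypotheses.

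**Distributional RL and pseudo-returns.** An error term of the form $\Lambda$ appears in the coverage bound of Gan et al. (2025). They and the source paper obtain it from the contraction of the distributional Bellman operator (Bellemare et al., 2023) and a Kolmogorov–Wasserstein inequality (Ross, 2011). Lemma 2 proves the required consequence directly. Its triangle argument is a standard way to see the latter inequality, and we claim no novelty for the bound.

## 2 PROBLEM SETUP

Consider a time-homogeneous Markov decision process with behavior policy $\pi_b$ and target policy $\pi$. Under $\pi$, the return $G=\sum_{t\ge0}\gamma^tR_t$ from state $s$ has distribution function $F^\pi(\cdot\mid s)$. We fix $\alpha,\gamma\in(0,1)$, a return threshold $c$, a horizon $k\ge0$ and a number $m$ of test states.

The test pairs $(S_{\mathrm{test},j},G_j)$, $1\le j\le m$, are i.i.d. initial states with their returns under $\pi$. They are independent of $\mathcal D$, which denotes the offline data together with the randomness of the algorithm. For a selected set $\mathcal S\subseteq\{1,\dots,m\}$, put

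$$\mathrm{FDR}(\mathcal D)=\mathbb E\left[\frac{\#\{j\in\mathcal S:G_j\le c\}}{1\vee|\mathcal S|}\,\middle|\,\mathcal D\right],\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDR}(\mathcal D).$$

The offline data are split into a training set and an independent calibration set. The latter consists of $N$ i.i.d. trajectories of fixed length, generated by $\pi_b$. Their overlapping $k$-step segments form the replay buffer. We write a segment as $X=(S_0,A_0,R_0,\dots,S_k)$, with time counted from its start.

The algorithm draws $X_1,\dots,X_n$ uniformly from the buffer, with or without replacement. Limits are taken as $n,N\to\infty$. Without replacement, $n\to\infty$ already forces $N\to\infty$.

Let $P$ be the law of a calibration segment with a uniformly chosen start time. Let $Q$ be the law of the first $k$ steps under $\pi$ from a test state. The importance weight is $w=dQ/dP$. We write $\mu[h]=\int h\,d\mu$, holding all fitted quantities fixed in the integral.

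## 3 LIKELIHOOD-RATIO-BASED SELECTION

We restate Algorithm 1 of the source paper. The training data give a return model $F(\cdot\mid s;\hat\theta)$ and a weight estimate $\hat w\ge0$. With $V=\sum_{t<k}\gamma^tR_t$, define three functions of a segment:

$$p=F^\pi(c\mid S_0),\qquad f_\theta=F(c\mid S_0;\theta),\qquad q_\theta=F\left(\frac{c-V}{\gamma^k}\,\middle|\,S_k;\theta\right).$$

These are the true failure probability, the score, and the surrogate for the failure indicator. Write $\hat f=f_{\hat\theta}$ and $\hat q=q_{\hat\theta}$. The likelihood-ratio score $\hat f/(1-\hat f)$ is increasing in $\hat f$, so we place thresholds on $\hat f$ itself. Set

$$I_\eta=\mathbb I\{\hat f\le\eta\},\qquad Q_n[h]=\frac1n\sum_{i=1}^n\hat w(X_i)h(X_i).$$

The estimated FDR, and the estimated power up to a factor free of $\eta$, are

$$\zeta_n(\eta)=\frac{Q_n[\hat qI_\eta]}{\kappa_n\vee Q_n[I_\eta]},\qquad \Psi_n(\eta)=Q_n[(1-\hat q)I_\eta]. \tag{2}$$

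Here $0/0=0$ and $\kappa_n=\bar w/n$, where $\bar w$ is the buffer mean of $\hat w$. The term $\kappa_n$ accounts for the source paper's normalization of the weights and the "$1\vee$" in its denominator.

The threshold $\hat\eta$ maximizes $\Psi_n$ over those scores $\hat f(X_i)$ at which $\zeta_n\le\alpha$, with ties broken arbitrarily. If there is no such score, then $\hat\eta=-1$. The set $\mathcal S$ consists of the test states with score at most $\hat\eta$. In either case,

$$Q_n[\hat qI_{\hat\eta}]\le\alpha\,Q_n[I_{\hat\eta}]+\kappa_n. \tag{3}$$

## 4 THEORETICAL RESULT

The two assumptions are those of the source paper.

**ASSUMPTION 1 (Model Regularity).** *(i) For all $g$ and $s$, the map $\theta\mapsto F(g\mid s;\theta)$ is continuous on a compact set $\Theta$. (ii) $\hat\theta\xrightarrow{p}\theta^*\in\Theta$. (iii) For each $\theta$, the law of $f_\theta$ under $P$ has no atoms. (iv) Each $F^\pi(\cdot\mid s)$ has a density bounded by $L$.*

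**ASSUMPTION 2 (Weight Stability).** *(i) $P[|\hat w-w|]\xrightarrow{p}0$. (ii) $\hat w$ lies in a Glivenko–Cantelli class $\mathscr W$. (iii) $w\le C_w$ for a constant $C_w$.*

Assumption 2(i) may instead be imposed on the normalized weight $\hat w/\bar w$. The algorithm is unchanged if we rescale $\hat w$ so that $P[\hat w]=1$. Consistency of $\hat w/\bar w$ then gives $\bar w\xrightarrow{p}1$, and hence consistency of $\hat w$.

Write $f=f_{\theta^*}$ and $q=q_{\theta^*}$. Let $p_0=Q[p]$ be the overall failure probability. Define $\Lambda$ by (1), with

$$\bar W_1=\bar W_1(F_{\theta^*},F^\pi)=\sup_sW_1\big(F(\cdot\mid s;\theta^*),F^\pi(\cdot\mid s)\big),$$

where $W_1$ is the infimum of $\mathbb E|Y-Y'|$ over couplings $(Y,Y')$ of the two laws.

**THEOREM 1 (Asymptotic FDR Control).** *Let Assumptions 1 and 2 hold.*

*(a) We have $\mathrm{FDR}(\mathcal D)\le\alpha+\Lambda+o_p(1)$ and $\limsup_{n\to\infty}\mathrm{FDR}\le\alpha+\Lambda$.*

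*(b) Suppose also that $F(\cdot\mid s;\theta^*)=F^\pi(\cdot\mid s)$ for all $s$, and that $\hat\eta\xrightarrow{p}\eta^*$ for a constant $\eta^*$. With $b=Q(p\le\eta^*)$,*

$$\lim_{n\to\infty}\mathrm{FDR}=\min\{\alpha,p_0\}\,\{1-(1-b)^m\}. \tag{4}$$

*The limit equals $\alpha\{1-(1-b)^m\}$ whenever $b<1$ or $p_0\ge\alpha$.*

Part (a) is the source paper's bound, without its additional hypothesis that the selection probability stays above some $u>0$.

The source paper prints the limit in part (b) as $\alpha\{1-(1-b)^m\}$, and notes in its Appendix C.7 that this presumes an active calibration constraint. Part (b) proves that formula in every case in which it is true. In the remaining case, $b=1$ and $p_0<\alpha$, the limit is $p_0$. Section 5 shows that this case occurs.

The proof is in Appendices A.1–A.2. It uses Assumption 1(iii) only for part (b), and uses neither compactness nor Assumption 2(ii). Appendix A.3 uses the full assumptions to show that the theorem also holds when the fits reuse the calibration data.

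## 5 AN EXAMPLE WITH AN INACTIVE CONSTRAINT

**Example 1.** Take a single action and a state that never changes, with $S_0$ uniform on $[0,\alpha]$. Let $\gamma=1/2$ and $R_t=(\xi_t-S_0)/2$, where the $\xi_t$ are independent fair bits. Then $G=U-S_0$ with $U$ uniform on $[0,1]$, so $L=1$. Take $c=0$, $k=0$, the true return model and $\hat w=w=1$.

Here $\hat f=\hat q=p=S_0\le\alpha$. Every score is feasible, so $\hat\eta$ is the largest one. Thus $\hat\eta\xrightarrow{p}\alpha$ and the selection probability tends to $b=1$. All hypotheses in the source paper's statement hold, but the FDR tends to $p_0=\alpha/2$. The minimum in (4) therefore cannot be dropped.

## 6 CONCLUSION

The FDR guarantee follows from a linear inequality at the chosen threshold, a variance bound for replayed segments and an area comparison. No lower bound on the selection probability is needed. Like the original, the result is asymptotic, with the number of test states and the trajectory length held fixed.

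## A TECHNICAL DETAILS

### A.1 Proof of Theorem 1

The map $\theta\mapsto Q[|q_\theta-q|]$ is continuous by dominated convergence. Given the training data, $\bar w$ has mean $P[\hat w]=1+o_p(1)$. Hence

$$Q[|\hat q-q|]\xrightarrow{p}0,\qquad\kappa_n\xrightarrow{p}0. \tag{5}$$

**Step 1: the conditional FDR.** Let $a_n=Q[pI_{\hat\eta}]$ and $b_n=Q[I_{\hat\eta}]$. Given $\mathcal D$, the test pairs are i.i.d., so $\mathcal S$ is nonempty with probability $1-(1-b_n)^m$. Given $\mathcal S$ as well, each selected state fails with probability $a_n/b_n$. Thus

$$\mathrm{FDR}(\mathcal D)=a_n\varphi(b_n),\qquad\varphi(x)=\sum_{i=0}^{m-1}(1-x)^i. \tag{6}$$

Both sides vanish if $b_n=0$. On $[0,1]$ we have $0\le\varphi\le m$ and $x\varphi(x)=1-(1-x)^m\le1$.

**Step 2: part (a).** Lemmas 1 and 2 are proved in Appendix A.2. They give

$$\begin{aligned}
a_n-\Lambda b_n&\le Q[qI_{\hat\eta}]&&\text{by Lemma 2}\\
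&=Q_n[\hat qI_{\hat\eta}]+o_p(1)&&\text{by (5) and Lemma 1}\\
&\le\alpha\,Q_n[I_{\hat\eta}]+o_p(1)&&\text{by (3) and (5)}\\
&=\alpha b_n+o_p(1)&&\text{by Lemma 1.}
\end{aligned}\tag{7}$$

Multiplying by $\varphi(b_n)\le m$ yields $\mathrm{FDR}(\mathcal D)\le\alpha+\Lambda+o_p(1)$. The variable $(\mathrm{FDR}(\mathcal D)-\alpha-\Lambda)_+$ is thus $o_p(1)$ and at most 1, so its mean tends to 0. This proves (a).

**Step 3: limits under a correct model.** Now $f=p$, and its law under $Q$ has no atoms because $Q\ll P$. Put

$$a(t)=Q[p\,\mathbb I\{p\le t\}],\qquad b(t)=Q(p\le t).$$

By dominated convergence, $Q[|\mathbb I\{f_\theta\le\eta\}-\mathbb I\{p\le t\}|]\to0$ as $(\theta,\eta)\to(\theta^*,t)$. Combine this with (5), Lemma 1 and the equality in Lemma 2. Whenever $t_n\xrightarrow{p}t$, we obtain

$$\begin{aligned}
Q_n[\hat qI_{t_n}]&=Q[pI_{t_n}]+o_p(1)\xrightarrow{p}a(t),\\
Q_n[I_{t_n}]&=Q[I_{t_n}]+o_p(1)\xrightarrow{p}b(t).
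\end{aligned}\tag{8}$$

Take $t_n=\hat\eta$, and write $a=a(\eta^*)$ and $b=b(\eta^*)$. Then (6) and bounded convergence give $\mathrm{FDR}\to a\varphi(b)$, while (3) gives $a\le\alpha b$. If $b=0$, the limit is 0. If $b=1$, it is $a=p_0\le\alpha$. Both agree with (4).

**Step 4: the constraint is active when $0<b<1$.** Suppose that $a<\alpha b$. Since $b(\cdot)$ is continuous and $b(1)=1$, there is $t>\eta^*$ with $0<b(t)-b<\alpha b-a$. Since $p<1$ almost surely, $a(t)-a<b(t)-b$. It follows that

$$a(t)<\alpha b<\alpha b(t)\qquad\text{and}\qquad b(t)-a(t)>b-a.$$

By (2) and (8), with probability tending to 1 we have $\zeta_n(t)\le\alpha$ and $\Psi_n(t)>\Psi_n(\hat\eta)$. In particular $\Psi_n(t)>0$, so some score $\hat f(X_i)$ is at most $t$. Lowering $t$ to the largest such score changes neither $\zeta_n$ nor $\Psi_n$. This contradicts the choice of $\hat\eta$.

Hence $a=\alpha b$, and the limit is $\alpha\{1-(1-b)^m\}$. Finally, $a/b$ is the mean of $p$ given $p\le\eta^*$, so $\alpha=a/b\le p_0$. This proves (b). ∎

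### A.2 Auxiliary Lemmas

**LEMMA 1 (Sampling Error).** *For $h=1$ and for $h=\hat q$,*

$$\sup_{\eta\in\mathbb R}\big|Q_n[hI_\eta]-Q[hI_\eta]\big|\xrightarrow{p}0.$$

*Proof.* Condition on the training data, so that $\hat f$, $h$ and $\hat w$ are fixed. For a fixed function $0\le g\le1$, let $Z_i=w(X_i)g(X_i)-Q[g]$. Since $X_i\sim P$, we have $\mathbb EZ_i=0$ and $\mathbb EZ_i^2\le P[w^2]\le C_w$.

For $i\ne j$, condition also on the indices of the trajectories that supply $X_i$ and $X_j$. Each segment still has law $P$, and the two are independent if the indices differ. The indices coincide with probability at most $1/N$ under either sampling scheme. By Cauchy–Schwarz, $\mathbb EZ_iZ_j\le C_w/N$, so $\mathbb E(n^{-1}\sum_iZ_i)^2\le C_w(1/n+1/N)$. Replacing $w$ by $\hat w$ gives

$$\mathbb E\big|Q_n[g]-Q[g]\big|\le e_n:=P[|\hat w-w|]+\sqrt{C_w(1/n+1/N)}. \tag{9}$$

Let $K=\lceil e_n^{-1/2}\rceil$. Put $t_0=-\infty$, $t_K=\infty$, and $t_j=\inf\{t:Q(\hat f\le t)\ge j/K\}$ for $0<j<K$. If $t_{j-1}\le\eta<t_j$, then

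$$h\,\mathbb I\{\hat f\le t_{j-1}\}\le hI_\eta\le h\,\mathbb I\{\hat f<t_j\},$$

and the $Q$-integrals of the two outer functions differ by at most $1/K$. The supremum in the lemma is therefore at most $1/K$ plus the sum of $|Q_n[g]-Q[g]|$ over these $2K$ functions $g$. By (9), its conditional mean is at most

$$1/K+2Ke_n\le3\sqrt{e_n}+2e_n\xrightarrow{p}0.$$

Markov's inequality finishes the proof. ∎

**LEMMA 2 (Model Error).** *If $J$ is the indicator of a set of initial states, then $Q[pJ]\le Q[qJ]+\Lambda Q[J]$. If the model is correct at $\theta^*$, then $Q[pJ]=Q[qJ]$.*

*Proof.* Fix an initial state $s$, and let $\mathbb E_s$ denote expectation under $\pi$ from $s$. Define

$$H(x)=\mathbb E_sF^\pi\left(\frac{x-V}{\gamma^k}\,\middle|\,S_k\right),\qquad H^*(x)=\mathbb E_sF\left(\frac{x-V}{\gamma^k}\,\middle|\,S_k;\theta^*\right).$$

The Markov property gives $H=F^\pi(\cdot\mid s)$. Hence $d:=H(c)-H^*(c)$ equals $\mathbb E_s[p-q]$. Under a correct model, $d=0$.

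For any coupling $(Y,Y')$ of two distribution functions $F_1$ and $F_2$,

$$\int|F_1-F_2|\,dx\le\mathbb E\int\big|\mathbb I\{Y\le x\}-\mathbb I\{Y'\le x\}\big|\,dx=\mathbb E|Y-Y'|.$$

Thus $\int|F_1-F_2|\,dx\le W_1(F_1,F_2)$. Fubini's theorem and the substitution $x=V+\gamma^ky$ now give $\int|H-H^*|\,dx\le\gamma^k\bar W_1$.

Since $H$ is $L$-Lipschitz and $H^*$ is nondecreasing, $H(c-x)-H^*(c-x)\ge d-Lx$ for $x\ge0$. If $d>0$, then

$$\gamma^k\bar W_1\ge\int_0^{d/L}(d-Lx)\,dx=\frac{d^2}{2L}.$$

So $d\le\Lambda$ in every case. Multiply by $J$ and integrate over $s$. ∎

### A.3 Fits That Reuse the Calibration Data

The proof of Theorem 1 is complete. This subsection extends it to the case where $\hat\theta$ and $\hat w$ depend on all the offline data, and the replay indices are drawn afterwards. Independence of the fits from the calibration data entered only in Lemma 1 and in $\kappa_n\xrightarrow{p}0$. We recover both from Assumptions 1 and 2. As in the source paper's proof, $\mathscr W$ is Glivenko–Cantelli for the segment law at each start time.

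**Weights.** We use the following theorem of van der Vaart & Wellner (2000). If $\mathscr F_1$ and $\mathscr F_2$ are Glivenko–Cantelli for a law and $\psi:\mathbb R^2\to\mathbb R$ is continuous, then $\{\psi(g_1,g_2):g_i\in\mathscr F_i\}$ is Glivenko–Cantelli for that law, provided it has an integrable envelope.

This applies to the functions $(w-v)_+\le C_w$ with $0\le v\in\mathscr W$. Since $|v-w|=v-w+2(w-v)_+$, the buffer mean of $|\hat w-w|$ is $P[|\hat w-w|]+o_p(1)=o_p(1)$. Hence $\bar w\le C_w+o_p(1)$ and $\kappa_n\xrightarrow{p}0$.

The subsample mean of $|\hat w-w|$ has the buffer mean as its conditional expectation, so it is also $o_p(1)$. We may therefore take $\hat w=w$ in $Q_n$. Then $\mathbb E\,Q_n[g]=Q[g]$ for every fixed bounded $g$.

**Parameter.** Let $\Delta_\theta=|f_\theta-f|+|q_\theta-q|$. Following Wald (1949), let $\omega_r$ be the supremum of $\Delta_\theta$ over $\theta$ within distance $r$ of $\theta^*$. It is measurable, by continuity in $\theta$ and separability of $\Theta$. Dominated convergence gives $\mathbb E\,Q_n[\omega_r]=Q[\omega_r]\to0$ as $r\to0$. Since $\hat\theta\xrightarrow{p}\theta^*$, both $Q_n[\Delta_{\hat\theta}]$ and $Q[\Delta_{\hat\theta}]$ are $o_p(1)$.

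For $0<\delta<1$,

$$\big|\hat qI_\eta-q\,\mathbb I\{f\le\eta\}\big|\le\mathbb I\{\eta-\delta<f\le\eta+\delta\}+\Delta_{\hat\theta}/\delta,$$

and the same bound holds with 1 in place of $\hat q$ and $q$. Lemma 1 applies to the nonrandom parameter $\theta^*$. It shows that the $Q_n$-mass and the $Q$-mass of the band on the right differ by $o_p(1)$, uniformly in $\eta$. The $Q$-mass tends to 0 with $\delta$, uniformly in $\eta$, because $f$ has a continuous distribution function.

Replacing $\theta^*$ by $\hat\theta$ thus changes each integral in Lemma 1 by $o_p(1)$, uniformly in $\eta$. So the lemma holds for $\hat\theta$, and Appendix A.1 applies unchanged. ∎
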